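# Mixing One's Own Past Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that aggregates the past functional forecasts of a basic algorithm issues functional forecasts itself. Any one of them could have been frozen and used from then on. We study the *self-regret*: the largest amount by which such a frozen forecast beats the learner within $T$ steps. For the square loss on $[-1,1]$, known methods for growing pools of experts give the bound $(2+o(1))\ln T$. We show that the optimal constant is $1$. Every deterministic consistent learner has self-regret at least $\ln T-O(\ln\ln T)$, already for two signals. On any signal space, we construct algorithms whose constant is arbitrarily close to $1$. They do not need to know $T$, and they keep a time-independent regret bound with respect to every past forecast of the basic algorithm. If the learner must also keep up with the *current* forecasts of the basic algorithm, the optimal constant on an infinite signal space is $2$.

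**Keywords:** Functional forecasts, Integral loss function, Aggregating algorithm, Growing pool of experts, Self-regret, Lower bounds

## 1. Introduction

In this paper, we ask how much an online learner can regret that it continued to learn.

Korotin, V'yugin and Burnaev (2020) consider a basic algorithm that issues a forecasting function $f_t$ at each step. Their master algorithm combines $f_1,\dots,f_t$ into a function $\gamma_t$ and competes with each $f_i$ from the moment it appears. Their motivation is that an outdated model may turn out better than its successors. This applies equally to the models $\gamma_i$ of the master. Can the master be designed so that none of its own outdated models beats it by more than a constant? If not, what is the smallest possible margin?

We answer these questions for the square loss with outcomes in $[-1,1]$, which is $\eta$-mixable with $\eta=1/2$. The obvious approach is to return each $\gamma_i$ to the pool. Theorem 3 of Korotin et al. (2020), without delay, then bounds the margin by about $4\ln T$. The weights of Mourtada and Maillard (2017) for growing pools improve this to $2\ln T+O(\ln\ln T)$. This is the usual price $\frac1\eta\ln T$ of competing with $T$ arbitrary experts.

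Here, however, the learner chooses the experts itself, and it may try to issue only a few distinct models. We show that this saves exactly half of the price. The optimal margin is $\frac1{2\eta}\ln T$ to first order, for every signal space with at least two points. In effect, a learner can be forced to issue about $\sqrt T$ distinguishable models that are all still competitive, and it can avoid issuing more.

The closest questions studied earlier use comparators that do not depend on the learner's reaction to the data. Even-Dar et al. (2008) obtain constant regret with respect to one mixture fixed in advance, together with sublinear regret with respect to the best expert. Adaptive regret (Hazan and Seshadhri 2009; Adamskiy et al. 2016) compares the learner with a given class on every time interval. For i.i.d. data, Bousquet et al. (2022) do compare a learner with its earlier versions, but in terms of expected risk. To our knowledge, the optimal worst-case self-regret has not been determined before.

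Section 2 fixes the protocol and proves a stability property of mixability. Section 3 presents the algorithm and its bound, Theorem 5. Section 4 contains the lower bounds, Theorems 7 and 9.

## 2. Preliminaries

The letter $C$ denotes positive absolute constants, which may change from line to line.

### 2.1. Self-regret

Let $\mathcal X$ be a measurable space of signals in which points are measurable. A *forecast* is a measurable function $\mathcal X\to[-1,1]$.

**Protocol 1**

FOR $t=1,2,\dots$

1. The basic algorithm announces a forecast $f_t$.
2. The learner announces a forecast $\gamma_t$.
3. Nature announces a probability measure $u_t$ on $\mathcal X$ and a measurable outcome $y_t:\mathcal X\to[-1,1]$. A function $g$ suffers the loss $\ell_t(g)=\int(g-y_t)^2\,du_t$.

ENDFOR

As in the supervised setting of Korotin et al. (2020, Section 5), the model is issued before the signals are seen. Point masses $u_t$ give online regression. The learner is deterministic, and Nature also controls the basic algorithm. Put
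$$R_{s,t}(g)=\sum_{q=s}^t\bigl(\ell_q(\gamma_q)-\ell_q(g)\bigr).$$
The learner is *consistent* if $\limsup_T R_{i,T}(f_i)/T\le0$ for every $i$ in every play. Its *self-regret* is
$$S_T=\sup\ \max_{1\le i\le t\le T}R_{i,t}(\gamma_i),$$
where the supremum is over all plays.

### 2.2. Aggregating algorithm for a growing pool

The square loss with outcomes in $[-b,b]$ is $\eta$-mixable for $0<\eta\le1/(2b^2)$ (Vovk 1998, 2001). That is, for finitely many numbers $c_i\in[-b,b]$ and weights $w_i\ge0$, not all zero, there is a real $\gamma$ such that
$$F^\eta_w(\gamma,y):=\sum_iw_i\Bigl(e^{\eta[(\gamma-y)^2-(c_i-y)^2]}-1\Bigr)\le0\quad\text{for all }y\in[-b,b].\tag{1}$$
The aggregating algorithm (AA) can apply (1) pointwise, with each expert following the learner until it enters the pool (Freund et al. 1997; Chernov and Vovk 2009). This gives the following known bound (Mourtada and Maillard 2017; Korotin et al. 2020).

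**Proposition 1** *Let experts enter at arbitrary steps, with initial weights whose sum is at most $1$. The regret of AA with respect to an expert of initial weight $\alpha$, counted from its entry, never exceeds $2\ln(1/\alpha)$.*

The numbers
$$\nu_t=\frac1{(t+3)\ln^2(t+3)}$$
have sum less than $1$. Giving $\gamma_t$ the weight $\nu_t/2$ yields $S_T\le2\ln T+O(\ln\ln T)$ and leaves half of the weight for other experts.

### 2.3. Admissible forecasts

Fix $0<\varepsilon\le1/8$, and put $b=1+\varepsilon$ and $\eta_0=1/(2b^2)$. Let all $c_i$ lie in $[-1,1]$, and let $1/4\le\eta\le\eta_0$. We call $\gamma\in[-1,1]$ *$\eta$-admissible* for $w$ if $F^\eta_w(\gamma,\pm b)\le0$.

On $[-1,1]$ the function $F^\eta_w(\cdot,b)$ decreases and $F^\eta_w(\cdot,-b)$ increases. So the admissible numbers form a closed interval, whose endpoints are measurable functions of the $c_i$. The interval is nonempty: the number $\gamma$ in (1) lies in $[-1,1]$, since otherwise every bracket would be positive for $y=b$ or for $y=-b$.

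We use a refinement of Young's inequality (Kittaneh and Manasrah 2010). For $Z>0$ and $1/2\le\kappa\le1$,
$$Z^\kappa-1\le\kappa(Z-1)-(1-\kappa)(\sqrt Z-1)^2.\tag{2}$$
It is the weighted AM–GM inequality $Z^\kappa\le(2\kappa-1)Z+2(1-\kappa)\sqrt Z$. By (2), admissibility is preserved when $\eta$ is decreased. It is also preserved when a term with $c_i=\gamma$ is added.

The exponent in (1) is affine in $y$, so an admissible $\gamma$ satisfies (1) on all of $[-b,b]$. Hence, if $\gamma(x)$ is $\eta$-admissible for the numbers $g_i(x)$ at every $x$, Jensen's inequality gives
$$\sum_iw_i\bigl(e^{\eta(\ell_t(\gamma)-\ell_t(g_i))}-1\bigr)\le0.\tag{3}$$

When the weights change, a small decrease of $\eta$ allows the forecast to move by only the *square* of their Hellinger distance.

**Lemma 2** *Let $\gamma$ be $\eta$-admissible for $\bar w$, and let $1/2\le\kappa<1$ with $\kappa\eta\ge1/4$. For other weights $w$, put $W=\sum_iw_i$ and $H=\sum_i(\sqrt{w_i}-\sqrt{\bar w_i})^2$. The distance from $\gamma$ to the $\kappa\eta$-admissible interval for $w$ is at most*
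$$\frac{CH}{\varepsilon(1-\kappa)W}.$$

**Proof** Fix $y=\pm b$. Put $Z_i=e^{\eta[(\gamma-y)^2-(c_i-y)^2]}$, $\zeta_i=\sqrt{Z_i}-1$ and $h_i=\sqrt{w_i}-\sqrt{\bar w_i}$. Then $1/16\le Z_i\le16$, so $|Z_i-1|\le\min(5|\zeta_i|,15)$. Also $w_i-\bar w_i=2\sqrt{w_i}h_i-h_i^2$. By (2) and the admissibility of $\gamma$,
$$\begin{aligned}F^{\kappa\eta}_w(\gamma,y)&\le\kappa\sum_i(w_i-\bar w_i)(Z_i-1)-(1-\kappa)\sum_iw_i\zeta_i^2\\&\le\sum_i\Bigl(10\sqrt{w_i}\,|\zeta_ih_i|+15h_i^2-(1-\kappa)w_i\zeta_i^2\Bigr)\le\frac{40H}{1-\kappa}.\end{aligned}$$
Suppose that $\gamma$ is smaller than the left endpoint $\gamma'$ of the new interval. Then $F^{\kappa\eta}_w(\gamma',b)=0$. On $[-1,1]$, the derivative of $F^{\kappa\eta}_w(\cdot,b)$ is at most $-\varepsilon W/32$. Therefore $(\gamma'-\gamma)\varepsilon W/32\le40H/(1-\kappa)$. The other side is symmetric. ■

## 3. Mixing the learner's own forecasts

We design weights that release spare capital whenever they move. With Lemma 2, a correction of size $\delta$ to the forecast is then accompanied by spare capital of roughly $\delta$, which the learner invests in its latest forecasts. Forecasts at distance well below $T^{-1/2}$ cannot be told apart in $T$ steps. So each cluster of indistinguishable forecasts receives weight about $T^{-1/2}$, in place of the weight $1/T$ in Section 2.2.

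We use the rates
$$\eta_m=\eta_0\Bigl(1-\frac{\varepsilon m}{m+1}\Bigr)\quad(m\ge0),\qquad\beta=(1-\varepsilon)\eta_0,\qquad\mu=(1-\varepsilon)\beta.$$
They satisfy $1/4\le\mu<\beta<\eta_m\le1/2$ and $1/\mu\le2(1+6\varepsilon)$.

### 3.1. Rebalanced weights

The learner mixes at rate $\beta$ but keeps its accounts at the lower rate $\mu$. It collects the difference by rebalancing, as in diversity-weighted portfolios (Fernholz 2002). We do this at all scales at once.

An *expert* consists of a forecast $g$, an entry step $\tau$ and a deposit $\alpha>0$. For $t\ge\tau$ let $G_t=R_{\tau,t-1}(g)$. Thus $G_\tau=0$ and $|G_{t+1}-G_t|\le4$.

The expert has *markers* $\xi_{j,t}$, $j=1,2,\dots$, with $\xi_{j,\tau}=0$. If $|G_{t+1}-\xi_{j,t}|\ge2^{-j}$, then marker $j$ *moves* at step $t$, and $\xi_{j,t+1}=G_{t+1}$. Otherwise it keeps its value. Thus $|G_t-\xi_{j,t}|<2^{-j}$ at all times. Define the *weight* and the *capital* of the expert by
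$$w_t=(1-\varepsilon)\alpha\sum_{j\ge1}\frac{e^{\mu\xi_{j,t}+\beta(G_t-\xi_{j,t})}}{j(j+1)},\qquad U_t=w_t+\varepsilon\alpha\sum_{j\ge1}\frac{e^{\mu\xi_{j,t}}}{j(j+1)}.$$
Note that $U_\tau=\alpha$. Put $v_t=\alpha e^{\mu G_t}$, and define the *profit*
$$P_t=U_t+w_t\bigl(e^{\beta(G_{t+1}-G_t)}-1\bigr)-U_{t+1}.$$

**Lemma 3** *We have $U_t/2\le w_t\le v_t\le U_t$ and $P_t\ge0$. For $\tau\le s\le t$ and every integer $m\ge1$,*
$$(\sqrt{w_t}-\sqrt{w_s})^2\le\frac{Cm^2}\varepsilon\sum_{q=s}^{t-1}P_q+4^{-m}(U_s+U_t).\tag{4}$$

**Proof** Since $|G_t-\xi_{j,t}|<1/2$, the ratio $w_t/v_t$ lies between $(1-\varepsilon)e^{-\varepsilon/4}>0.8$ and $(1-\varepsilon)e^{\varepsilon/4}\le1$. Also $(U_t-w_t)/v_t\le\varepsilon e^{1/4}<0.2$. The bound $v_t\le U_t$ follows termwise from $Z^{1-\varepsilon}\le\varepsilon+(1-\varepsilon)Z$.

A marker that does not move at step $q$ contributes zero to $P_q$. Suppose that marker $j$ moves from the value $\xi$, and put $Z=e^{\beta(G_{q+1}-\xi)}$. Then $|\ln Z|\ge2^{-j}/4$. By (2), its contribution is
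$$\frac{\alpha e^{\mu\xi}}{j(j+1)}\bigl(\varepsilon+(1-\varepsilon)Z-Z^{1-\varepsilon}\bigr)\ge\frac{\alpha e^{\mu\xi}\,\varepsilon(\sqrt Z-1)^2}{j(j+1)}\ge\frac{\alpha e^{\mu\xi}\,\varepsilon4^{-j}}{Cj^2}.\tag{5}$$
In particular $P_q\ge0$.

Let $j$ be the least index in $\{1,\dots,m\}$ of a marker that moves at one of the steps $s,\dots,t-1$. If there is none, put $j=m+1$. We claim that
$$(\sqrt{w_t}-\sqrt{w_s})^2\le4^{1-j}\max(v_s,v_t).\tag{6}$$
For $j=1$ this follows from $w\le v$. For $j>1$, marker $j-1$ stays in place, so $|G_t-G_s|\le4\cdot2^{-j}$. Consider the exponent of the $l$th term of the weight. For $l<j$ it changes by $\beta(G_t-G_s)$. For $l\ge j$, write it as $\mu G+(\beta-\mu)(G-\xi_l)$, where $|G-\xi_l|<2^{-j}$. In both cases it changes by at most $4\beta2^{-j}\le2\cdot2^{-j}$. Hence $|\ln\sqrt{w_t/w_s}|\le2^{-j}$, which gives (6).

If $j=m+1$, then (6) implies (4). If $j\le m$, consider the moves of marker $j$ at steps $s,\dots,t-1$. The first starts from a value within $1/2$ of $G_s$, and the last starts from a value within $5$ of $G_t$. By (5),
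$$\sum_{q=s}^{t-1}P_q\ge\frac{\varepsilon4^{-j}\max(v_s,v_t)}{Cm^2}.$$
Together with (6), this proves (4). ■

### 3.2. Algorithm and regret analysis

The algorithm keeps a strictly increasing clock $V_t$. For $m\ge0$, an *$m$-epoch* is a maximal interval of steps on which $\lfloor2^mV_t\rfloor$ is constant. Each $(m+1)$-epoch lies in an $m$-epoch.

The *level* $m(t)$ is the least $m\ge0$ with $\lfloor2^mV_t\rfloor>\lfloor2^mV_{t-1}\rfloor$. So $t$ begins an $m$-epoch exactly when $m(t)\le m$. If $m(t)\ge1$, the *parent* $p(t)<t$ is the first step of the $(m(t)-1)$-epoch containing $t$. If $m(t)=0$, put $p(t)=0$.

Each forecast is the smallest admissible correction of its parent's forecast, in the spirit of passive-aggressive updates (Crammer et al. 2006).

**Algorithm 1**

Fix $\pi_t>0$ with $\sum_t\pi_t\le1$. Start with an empty pool, $\gamma_0\equiv0$, $V_0=0$ and $\Delta_0=1$.

FOR $t=1,2,\dots$

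1. Receive $f_t$. Put $a_t=\Delta_{t-1}+\nu_t+\pi_t$ and $V_t=V_{t-1}+a_t$.
2. Add the following experts, with entry step $t$:
   - $f_t$, with deposit $\pi_t$;
   - $\gamma_{t-1}$, with deposit $a_t/2$;
   - for each pair $0\le s,i<t$, the function $\gamma_s+\ln(t+3)\,(\gamma_i-\gamma_s)$ clipped to $[-1,1]$, with deposit $\nu_t/t^2$.
3. For each $x$, let $\gamma_t(x)$ be the number nearest to $\gamma_{p(t)}(x)$ that is $\eta_{m(t)}$-admissible for the values at $x$ and the weights $w_t$ of the experts in the pool. Announce $\gamma_t$.
4. Add the expert $\gamma_t$, with entry step $t$ and deposit $a_t/2$.
5. Observe $u_t$ and $y_t$, and update the experts. Put $\Delta_t=\sum(U_t-U_{t+1})$, summed over the pool.

ENDFOR

The forecast $\gamma_t$ is $\beta$-admissible for the pool after item 4. By (3),
$$\Delta_t\ge\sum P_t\ge0,\tag{7}$$
so all deposits are positive. By induction, the total capital after item 4 equals $1+2\sum_{s\le t}(\nu_s+\pi_s)\in[1,5]$. At least half of it is present at item 3, so the total weight at item 3 is at least $1/4$. Since $v\le U$, after every step $T$ we have
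$$\sum_{(g,\tau,\alpha)}\alpha\,e^{\mu R_{\tau,T}(g)}\le5.\tag{8}$$

**Lemma 4** *There is an absolute constant $C_0\ge1$ such that any two steps $s,t$ in the same $m$-epoch, $m\ge1$, satisfy*
$$\sup_x|\gamma_s(x)-\gamma_t(x)|\le\delta_m:=C_0\varepsilon^{-3}m^42^{-m}.$$

**Proof** First let $l=m(t)\ge1$ and $s=p(t)$. Then $V_t-V_s<2^{1-l}$. By (7), the profits at steps $s,\dots,t-1$ total at most $2^{1-l}$. The deposits at steps $s+1,\dots,t$ total at most $2(V_t-V_s)\le2^{2-l}$.

Consider the pool at item 3 of step $t$. Put $\bar w=w_s$ for experts that entered by step $s$, and $\bar w=0$ for the others. Since $m(s)\le l-1$, each $\gamma_s(x)$ is $\eta_{l-1}$-admissible for $\bar w$. An expert with entry step $\tau>s$ satisfies $w_t\le2(\sqrt{w_t}-\sqrt{w_\tau})^2+2\alpha$. Summing (4), with parameter $l$, over the pool therefore gives
$$\sum(\sqrt{w_t}-\sqrt{\bar w})^2\le C\varepsilon^{-1}l^22^{-l}.$$
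Apply Lemma 2 with $\kappa=\eta_l/\eta_{l-1}$. Here $1-\kappa\ge\varepsilon/(l(l+1))$ and $W\ge1/4$, so
$$\sup_x|\gamma_t(x)-\gamma_{p(t)}(x)|\le C\varepsilon^{-3}l^42^{-l}.\tag{9}$$
From any step of an $m$-epoch, the chain of parents reaches the first step of that epoch. The steps visited before it have distinct levels greater than $m$. Summing (9) over $l>m$ and using the triangle inequality proves the lemma. ■

**Theorem 5** *For every signal space, every play and all $1\le i\le T$, Algorithm 1 satisfies*
$$R_{i,T}(f_i)\le2(1+6\varepsilon)\ln\frac5{\pi_i},\qquad R_{i,T}(\gamma_i)\le(1+6\varepsilon)\ln T+C\ln\frac{\ln(T+3)}\varepsilon.$$

**Proof** The first bound follows from (8).

For the second, put $T'=T+3$. Let $m\ge1$ be least with $\delta:=\delta_m\le1/(\sqrt{T'}\ln T')$. Then
$$m\ln2\le\tfrac12\ln T+C\ln(\varepsilon^{-1}\ln T').\tag{10}$$
Let $[t_1,t_2]$ be the part of the $m$-epoch of $i$ that lies in $[1,T]$. We have $(t_2-t_1)\nu_T\le V_{t_2}-V_{t_1}<2^{-m}\le\delta$, and so $\delta(t_2-t_1)\le\delta^2/\nu_T\le1$. The loss is $4$-Lipschitz in the forecast. By Lemma 4,
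$$|R_{s,t_2}(\gamma_s)|\le4\quad\text{for all }s\in[t_1,t_2].\tag{11}$$
If $t_2=T$, we are done. Otherwise put $\tau=t_2+1$.

We first bound the regret with respect to *some* forecast of the epoch. Each $\gamma_s$ with $s\in[t_1,t_2]$ is added to the pool at steps $s$ and $s+1$. The regret with respect to both copies is $R_{s,T}(\gamma_s)$. The deposits of all these copies total at least
$$\tfrac12(V_\tau-V_{t_1-1})\ge2^{-m-1},$$
because $\lfloor2^mV_t\rfloor$ increases both at $t_1$ and at $\tau$. By (8) and (11), some $s\in[t_1,t_2]$ has
$$R_{\tau,T}(\gamma_s)\le A:=\mu^{-1}\ln(10\cdot2^m)+4.$$

We now pass from $\gamma_s$ to $\gamma_i$. Put $K=\ln(\tau+3)>1$ and $g=\gamma_s+K(\gamma_i-\gamma_s)$. The clipped version of $g$ enters at step $\tau$, and clipping does not increase the loss. By (8),
$$R_{\tau,T}(g)\le\mu^{-1}\ln(5\tau^2/\nu_\tau)\le CK.$$
Since $\gamma_i=(1-1/K)\gamma_s+g/K$, we have the pointwise identity
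$$(\gamma_i-y)^2=\Bigl(1-\frac1K\Bigr)(\gamma_s-y)^2+\frac1K(g-y)^2-(K-1)(\gamma_i-\gamma_s)^2.$$
Hence $R_{\tau,T}(\gamma_i)\le A+C+K\delta^2T\le A+C$. Adding (11) for $s=i$, and using (10) and $1/\mu\le2(1+6\varepsilon)$, completes the proof. ■

## 4. Lower bounds

In this section Nature uses only point masses. We say that it *queries* $x$ when $u_t$ is concentrated at $x$. Throughout, $T$ exceeds a suitable absolute constant, and $f_t\equiv0$ unless stated otherwise.

### 4.1. Many competitive forecasts

The first lemma is a form of the redundancy–capacity argument (see Merhav and Feder 1995).

**Lemma 6** *Let $x_1,\dots,x_k$ be signals, $k\le2\ln T$. Suppose that in some play, at a step $t\le T/2$, there are $N\ge1$ past forecasts $\gamma_i$ such that:*

- *each has $R_{i,t}(\gamma_i)\ge-9$;*
- *each has absolute value at most $r=2/\ln T$ at these signals;*
- *any two differ by at least $5\sqrt{k/T}\,\ln T$ at one of these signals.*

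*Then $S_T\ge2\ln N-12$.*

**Proof** Nature draws one of the $N$ forecasts, $g$, uniformly at random. It then queries each signal $x$ exactly $\lfloor T/(2k)\rfloor$ times, with independent outcomes $\pm1$ of mean $g(x)$. By Hoeffding's inequality, the outcomes identify $g$ with error probability at most $2ke^{-\ln^2T}\le1/T$. By Fano's inequality, their mutual information with $g$ is at least $\ln N-1$.

At a step that queries $x$, let $a=g(x)$ and let $\bar a$ be its conditional mean given the earlier outcomes. The expected regret with respect to $g$ is $E(\gamma(x)-a)^2\ge E(\bar a-a)^2$.

The relative entropy between the laws on $\{\pm1\}$ with means $a$ and $\bar a$ has second derivative $1/(1-a^2)$ in $a$. It is therefore at most $(a-\bar a)^2/(2(1-r^2))$. By the chain rule, the expectations of these relative entropies sum to the mutual information. The expected additional regret is thus at least $2(1-r^2)(\ln N-1)\ge2\ln N-3$, and some realization reaches this value. ■

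### 4.2. Consistent learners

Nature will force the learner to follow a planar random walk. It does so by threatening to let one of the learner's earlier forecasts win.

**Theorem 7** *Let $\mathcal X$ have at least two points. Every consistent learner satisfies*
$$S_T\ge\ln T-8\ln\ln T-C$$
*for all sufficiently large $T$. Moreover, if a learner, possibly depending on $T$, guarantees $R_{i,t}(f_i)\le A$ for all $i\le t\le T$, where $A\ge0$, then*
$$S_T\ge\ln T-8\ln(A+\ln T)-C.$$

**Proof** Fix signals $x_1,x_2$ and identify a forecast with the vector of its two values. Write $\|\cdot\|$ for the maximum norm. Encode a query of $x_l$ with outcome $y=\pm1$ by $z=y\,\mathbf e_l$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. The regret with respect to $g$ at such a step is
$$2\langle g-\gamma,z\rangle+\langle\gamma,z\rangle^2-\langle g,z\rangle^2.\tag{12}$$
Nature *pursues the target* $\theta$ by choosing $z$ so that $\langle\theta-\gamma,z\rangle=\|\theta-\gamma\|=:D$, with a fixed rule for ties.

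*Initial forecasts.* Put $\rho_0=2^{-19}$. For each $\sigma\in\{\pm1\}^2$ in turn, the basic algorithm announces $\theta=2\rho_0\sigma$, and Nature pursues $\theta$ until $D\le\rho_0$. By (12), each step adds at least $D$ to the regret with respect to $\theta$. So for a consistent learner all four pursuits end by some step $t_0$, which does not depend on $T$. In the second statement we may assume $A\le T^{1/8}$, and then $t_0\le4(A/\rho_0+1)$.

Put $B=\lceil8t_0+2\ln T\rceil$. Both statements follow from
$$S_T\ge\ln T-8\ln B-C.\tag{13}$$
Since $S_T\ge0$, in proving (13) we may assume that $B\le T^{1/8}$. We may also assume that $S_T\le\ln T\le B/2$.

*Frames and runs.* A *$\rho$-frame* at step $t$ consists of four past forecasts $g^\sigma$ of the learner, $\sigma\in\{\pm1\}^2$. We require that $\|g^\sigma-2\rho\sigma\|\le\rho$, and that the regret with respect to each, from its issue to step $t$, is at least $-B/2$. There is a $\rho_0$-frame at step $t_0$. In a frame, $\|g^\sigma\|\le3\rho$, and $\max_\sigma\langle g^\sigma,v\rangle\ge\rho\|v\|_1$ for every vector $v$.

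Starting from a $\rho$-frame, a *run* consists of $n=4B/\rho^2$ steps in which Nature pursues targets $\theta_1,\dots,\theta_n$. Number these steps $1,\dots,n$, and put
$$Z_j=\sum_{s\le j}z_s,\quad Q_j=\sum_{s\le j}\langle\theta_s,z_s\rangle,\quad M=\max_j\|Z_j\|_1,\quad Q=\max_j|Q_j|.$$
All our runs will end by step $T/2$. So, during a run, the regret with respect to a frame forecast grows by at most $B$. By (12), its growth after $j$ steps is at least $2\langle g^\sigma,Z_j\rangle-2Q_j+2\sum_{s\le j}D_s-36B$. Maximizing over $\sigma$ gives
$$\rho\|Z_j\|_1+\sum_{s\le j}D_s\le19B+Q_j.\tag{14}$$
Also by (12), if a forecast of the run has $\|\gamma_j\|\le r$, then the regret with respect to it at the end of the run is at least
$$2\langle\gamma_j,Z_n-Z_{j-1}\rangle-2(Q_n-Q_{j-1})-r^2n\ \ge\ -4rM-4Q-r^2n.\tag{15}$$

*Shrinking the frame.* Put $\omega=2^{-13}$ and let $\rho\le\rho_0$. Make a run that pursues each target $2\omega\rho\sigma$ for $n/4$ consecutive steps. Then $Q\le16\omega\rho M\le\rho M/2$, so (14) gives
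$$\rho M\le38B,\qquad Q\le608\,\omega B,\qquad\sum_sD_s\le38B.$$
Each of the four phases contains a step with $D\le38\rho^2\le\omega\rho$. By (15) with $r=3\omega\rho$, the regret with respect to the forecast at that step ends at least at $-2889\,\omega B\ge-B/2$. These four forecasts form an $\omega\rho$-frame.

Repeat until
$$\frac{\ln T}{\sqrt T}\le\rho^2<\frac{\ln T}{\omega^2\sqrt T}.$$
With one further run, the play has at most $t_0+8B\sqrt T/\ln T\le T/2$ steps. We also have $\rho\le1/(300B)$.

*The random walk.* For the last run, put
$$M_0=\frac{20B}\rho,\qquad\delta=\frac1{12M_0\sqrt n},\qquad L=10\rho^2.$$
Let $\theta_1=0$, and let all coordinates of all increments $\theta_{j+1}-\theta_j$ be independent and uniform on $\{\pm\delta\}$. Summation by parts gives
$$Q_j=\langle\theta_j,Z_j\rangle-\sum_{s<j}\langle\theta_{s+1}-\theta_s,Z_s\rangle.$$
The last sum is a martingale, because $Z_s$ depends only on $\theta_1,\dots,\theta_s$. Stop it at the first index $j^*$ with $\|Z_{j^*}\|_1>M_0$, or at $j^*=n$ if there is none. The increments of the stopped martingale have variance at most $\delta^2M_0^2$.

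Apply Kolmogorov's inequality to this martingale and to both coordinates of the walk. With probability at least $13/16$, the stopped martingale stays in $[-1/3,1/3]$ and $\|\theta_j\|\le1/(3M_0)$ for all $j\le n$. On this event $|Q_j|\le1$ for $j\le j^*$. Then (14) gives $\|Z_{j^*}\|_1\le M_0$, so the threshold is never crossed. Hence
$$M\le M_0,\qquad Q\le1,\qquad\sum_sD_s\le20B.$$
Call a step *good* if $D_j\le L=40B/n$. At least $n/2$ steps are good. At a good step, $\|\gamma_j\|\le1/(3M_0)+L\le1/M_0$. By (15), the regret with respect to such a $\gamma_j$ at the end of the run is at least $-9$.

*Counting forecasts.* Call steps $j,j'$ *close* if $\|\theta_j-\theta_{j'}\|\le3L$. We have $L/\delta\le CB^{3/2}$. For $j\ne j'$, each value of $\theta_j-\theta_{j'}$ has probability at most $1/|j-j'|$. So the expected number of ordered close pairs, including the diagonal, is at most $CB^3n\ln T$. By Markov's inequality, some realization in the event above has at most twice that many.

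Fix this realization. By Turán's theorem, there are
$$N\ge\frac{(n/2)^2}{CB^3n\ln T}\ge\frac{\sqrt T}{CB^4}$$
good steps of which no two are close. Their forecasts are more than $L\ge10\ln T/\sqrt T$ apart, and have norm at most $1/M_0\le2/\ln T$. Lemma 6 with $k=2$ gives (13). ■

**Corollary 8** *If $\mathcal X$ has at least two points, then the infimum of $\limsup_TS_T/\ln T$ over consistent learners equals $1$. If $T$ is known, the least self-regret among learners that guarantee $R_{i,t}(f_i)\le5\ln T$ for $i\le t\le T$ is $\ln T+O(\ln\ln T)$.*

**Proof** Combine Theorems 5 and 7 with $\pi_i=1/(i(i+1))$. For the first claim let $\varepsilon\to0$. For the second take $\varepsilon=1/\ln T$. ■

### 4.3. Competing with the current forecast

Algorithm 1 relies on the experts being frozen functions. The saving disappears if the learner must also keep up with the changing sequence $f_1,f_2,\dots$.

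**Theorem 9** *Let $\mathcal X$ be infinite and $A\ge1$. If a learner guarantees $\sum_{s\le t}(\ell_s(\gamma_s)-\ell_s(f_s))\le A$ for all $t\le T$, then*
$$S_T\ge2\ln T-2\ln(A\ln T)-C.$$

**Proof** We may assume that $T\ge6A\ln T$. Put $r=1/\ln T$ and $k=\lceil\log_2T\rceil$, and fix distinct signals $x_0,\dots,x_k$. Let $f_t(x_0)=0$. Let $f_t(x_1),\dots,f_t(x_k)$ equal $\pm r$ according to the binary digits of $t-1$.

If $|\gamma_t(x_l)-f_t(x_l)|>r/2$ for some $l\ge1$, Nature queries $x_l$ with outcome $\operatorname{sign}(f_t(x_l)-\gamma_t(x_l))$. As in (12), this gives $\ell_t(\gamma_t)-\ell_t(f_t)>r/2$. Otherwise Nature queries $x_0$ with outcome $0$, and the difference is $\gamma_t(x_0)^2\ge0$.

Among the first $T/2$ steps choose $\lfloor2A/r\rfloor+1$ disjoint intervals of equal length $n\ge T/(12A\ln T)$. In one of them the differences total less than $r/2$. This interval contains only queries of $x_0$, and at least $n/2$ of its forecasts have $\gamma_t(x_0)^2\le2/n$.

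The regret with respect to each of these forecasts at the end of the interval is at least $-2$. On $x_1,\dots,x_k$ they are bounded by $3r/2$, and any two differ somewhere by at least $r$. Lemma 6 completes the proof. ■

Proposition 1 matches this bound up to $O(\ln\ln T)$ with $A=2\ln2$. It suffices to treat the whole sequence $(f_t)$ as one expert of weight $1/2$, and to give $\gamma_t$ the weight $\nu_t/2$.

## 5. Conclusion

Every deterministic consistent learner on two or more signals can be beaten by one of its own earlier models by about $\ln T$, and Algorithm 1 shows that the constant is exact. For outcomes in $[a,b]$, rescaling gives the value $\frac{(b-a)^2}4\ln T=\frac1{2\eta}\ln T$. This is half of the bound obtained by treating the learner's past forecasts as arbitrary experts, and it does not grow with the signal space.

Several questions remain open. For a single signal, a one-dimensional walk visits only about $\sqrt n$ points, so our lower-bound construction loses a factor of two, and we do not know the optimal constant. We have not treated randomized learners, delayed feedback or other mixable losses. Finally, Algorithm 1 uses $O(t^3)$ experts at step $t$, each with infinitely many markers, so an efficient version would be of interest.

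## References

D. Adamskiy, W. M. Koolen, A. Chernov, V. Vovk. A closer look at adaptive regret. *Journal of Machine Learning Research* 17(23): 1–21, 2016.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *Conference on Learning Theory*, 2022.

A. Chernov, V. Vovk. Prediction with expert evaluators' advice. *Algorithmic Learning Theory*, LNCS 5809: 8–22, 2009.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research* 7: 551–585, 2006.

E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning* 72: 21–37, 2008.

E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth. Using and combining predictors that specialize. *ACM Symposium on Theory of Computing*, 334–343, 1997.

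E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. *International Conference on Machine Learning*, 2009.

F. Kittaneh, Y. Manasrah. Improved Young and Heinz inequalities for matrices. *Journal of Mathematical Analysis and Applications* 361: 262–269, 2010.

A. Korotin, V. V'yugin, E. Burnaev. Mixing past predictions. *Proceedings of Machine Learning Research* 128, 2020.

N. Merhav, M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Transactions on Information Theory* 41(3): 714–722, 1995.

J. Mourtada, O.-A. Maillard. Efficient tracking of a growing number of experts. *Proceedings of Machine Learning Research* 76, 2017. arXiv:1708.09811.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences* 56(2): 153–173, 1998.

V. Vovk. Competitive on-line statistics. *International Statistical Review* 69: 213–248, 2001.
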